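\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Proposition 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\grad}[1]{\hat{\nabla}^{(#1)}}

\title{One Particle and One Symmetry:\\ A Short Proof of the Asymptotic Guarantees for SMC-Wake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SMC-Wake estimates the gradient of the inclusive Kullback--Leibler (KL) divergence by pooling independent sequential Monte Carlo (SMC) samplers of fixed size. Its main theorem states that two of its three gradient estimators are strongly consistent and that the third is asymptotically unbiased. The published proof imports an unbiasedness theorem for Feynman--Kac particle systems and then treats the estimators one at a time. We give a half-page proof that imports nothing about SMC. Following a single resampled particle yields the mean of every numerator and denominator in one chain of equalities. The strong law of large numbers then gives consistency, and relabeling the runs settles the third estimator. The same relabeling shows that the third estimator has exactly the mean of the first, so its expectation converges to the true gradient. The published argument identifies only the mean of its limit distribution.
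\end{abstract}

\section{INTRODUCTION}

Fitting an encoder $q_\phi(z\mid x)$ by inclusive KL minimization requires the posterior expectation of $-\nabla_\phi\log q_\phi(z\mid x)$. An SMC sampler with $K$ particles estimates this expectation with a bias. \citet{mcnamara2024} hold $K$ fixed and combine $M$ independent samplers, weighting each by its estimate of the evidence. Their main theoretical result, Proposition 3 of that paper, justifies three such combinations as $M\to\infty$.

Their proof has several parts. The only fact it needs about the sampler is quoted from \citet[Proposition 7.4.1]{delmoral2004}. The first estimator is then handled by the strong law, the second by a further conditioning computation, and the third by Slutsky's theorem. The last argument concerns a limit distribution, and it does not determine whether the bias tends to zero (Section~\ref{sec:bias}).

We prove the whole result from the definition of the sampler (Section~\ref{sec:background}) by using one observation twice: identically distributed terms can stand in for one another. Within a run, it reduces $K$ particles to one. Across runs, it lets the latest run be replaced by the first run or, in expectation, by the average of all runs (Section~\ref{sec:argument}). The first use is a form of the known proper weighting argument, and we set out what is borrowed in Section~\ref{sec:related}. The complete proof is Appendix~\ref{app:proof}.

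\section{BACKGROUND}
\label{sec:background}

\subsection{Likelihood-tempered SMC}

Fix an observation $x$, a prior $p(dz)$, and a measurable likelihood $L(z)=p(x\mid z)\in[0,\infty)$ with evidence $C=\int L\,dp\in(0,\infty)$. For a measure $\nu$ and a Markov kernel $P$, write $\nu(h)=\int h\,d\nu$ and $Ph(y)=\int h(z)P(y,dz)$. A fixed schedule $0=\tau_1<\dots<\tau_T=1$ defines unnormalized targets and incremental weights
\[
\tilde\gamma_t(dz)=L(z)^{\tau_t}p(dz),\qquad g_t=L^{\tau_{t+1}-\tau_t}.
\]
Thus $\tilde\gamma_1$ is the prior and $\tilde\gamma_T$ is $C$ times the posterior. The mutation kernel $P_t$ is any Markov kernel that leaves $\tilde\gamma_t$ invariant, so for measurable $h\ge0$,
\begin{equation}
\label{eq:invariance}
\tilde\gamma_t\big(P_t(g_th)\big)=\tilde\gamma_t(g_th)=\tilde\gamma_{t+1}(h).
\end{equation}

Likelihood-tempered SMC (LT-SMC; Algorithm 3 of \citealp{mcnamara2024}) starts from $K\ge 1$ independent prior draws $z_1^{1:K}$ with weights $\tilde w_1^i=1$. Writing $w_t^i=\tilde w_t^i/\sum_k\tilde w_t^k$, it performs the following steps for $t=1,\dots,T-1$ and $i=1,\dots,K$:
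\begin{align*}
&\text{Resample:} && y_t^i\overset{iid}{\sim}\Cat(z_t^{1:K},w_t^{1:K}),\\
&\text{Mutate:} && z_{t+1}^i\sim P_t(y_t^i,\cdot),\\
&\text{Update:} && \tilde w_{t+1}^i=g_t(z_{t+1}^i).
\end{align*}
The running evidence estimate is $\hat C_t=\prod_{s\le t}\frac1K\sum_i\tilde w_s^i$. Its last factor cancels the normalization of the weights:
\begin{equation}
\label{eq:cancel}
\hat C_{t+1}\,w_{t+1}^i=\tfrac1K\,\hat C_t\,g_t(z_{t+1}^i).
\end{equation}
If all weights at some stage vanish, we take the normalized weights to be $1/K$, and \eqref{eq:cancel} reads $0=0$.

\subsection{The SMC-Wake gradient estimators}

Let $f$ be a measurable, vector-valued test function, and let $\mu=\E_{p(z\mid x)}f(z)$. In SMC-Wake, $f(z)=-\nabla_\phi\log q_\phi(z\mid x)$ for a given $\phi$. One run of LT-SMC supplies
\[
\hat C=\hat C_T,\qquad N=\hat C\sum_{i=1}^K w_T^if(z_T^i),\qquad \tilde z\sim\Cat(z_T^{1:K},w_T^{1:K}).
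\]
Label independent runs by a subscript $(m)$, and put $\bar C_M=\frac1M\sum_{m=1}^M\hat C_{(m)}$. The three estimators are
\[
\grad{a}=\frac{\frac1M\sum_{m=1}^M N_{(m)}}{\bar C_M},\qquad
\grad{b}=\frac{\frac1M\sum_{m=1}^M \hat C_{(m)}f(\tilde z_{(m)})}{\bar C_M},\qquad
\grad{c}=\frac{N_{(M)}}{\bar C_M},
\]
with $0/0=0$. The conventions about zeros play no role when $\hat C>0$, which the original proof assumes.

\section{ASYMPTOTIC BIAS IN SMC-WAKE}
\label{sec:bias}

An estimator may be called asymptotically unbiased if the mean of its limit distribution is $\mu$, or if the limit of its means is $\mu$. \citet{mcnamara2024} adopt the first definition, citing \citet{lehmann1998}. Their argument for $\grad{c}$ needs only that $f$ be integrable under the posterior, and a toy example shows that this is too little for the second definition.

Take $K=1$, $T=2$, the identity kernel, $L>0$, and $f=1/L$. Each run is then one prior draw, $\mu=1/C$, and
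\begin{equation}
\label{eq:toy}
\grad{a}=\grad{b}=\grad{c}=\Big(\frac1M\sum_{m=1}^M L(\tilde z_{(m)})\Big)^{-1}.
\end{equation}
Let $p(n)=2^{-n}$ and $L(n)=2^{-n^2}$ on the positive integers. The quantity \eqref{eq:toy} converges almost surely to $\mu$. However, all $M$ draws equal $n$ with probability $2^{-nM}$, so its mean is at least $2^{n^2-nM}$ for every $n$, and is therefore infinite for every $M$.

The second property must thus use more about $f$, such as the boundedness that the theorem assumes. This is not automatic for $\grad{c}$, which can be as large as $M\sup\|f\|$. Our argument gives both properties together.

\section{ONE PARTICLE AND ONE SYMMETRY}
\label{sec:argument}

\subsection{Following one resampled particle}

The draw $\tilde z$ is the first particle that LT-SMC would produce if it resampled once more. We therefore follow the first resampled particle at every stage, setting
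\[
y_t=y_t^1\quad(t<T),\qquad y_T=\tilde z,
\]
and show that its law, weighted by $\hat C_t$, is $\tilde\gamma_t$. After the cancellation \eqref{eq:cancel}, the $K$ particles contribute equally to any such expectation, so the first one suffices. The numerator of $\grad{a}$ appears in the first line of this calculation, and $\grad{a}$ and $\grad{b}$ become a single case.

\subsection{Relabeling the runs}

The denominator $\bar C_M$ ignores the order of the runs, so the ratios
\[
N_{(1)}/\bar C_M,\quad\dots,\quad N_{(M)}/\bar C_M
\]
share one distribution. The last is $\grad{c}$. The first has a numerator that does not change with $M$, so it converges almost surely. Their average is $\grad{a}$, which is bounded by $\sup\|f\|$. We read off the limit distribution of $\grad{c}$ from the first ratio and its mean from the average.

\subsection{Asymptotic analysis}

\begin{proposition}
\label{prop:main}
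Fix $K\ge1$ and a temperature schedule, and let $f$ be bounded and measurable. As the number $M$ of independent LT-SMC runs tends to infinity,
\begin{enumerate}
\item[(i)] $\grad{a}$ and $\grad{b}$ converge almost surely to $\mu$;
\item[(ii)] $\grad{c}$ converges in distribution to a random vector with mean $\mu$;
\item[(iii)] the expectations of all three estimators converge to $\mu$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:proof}. Parts (i) and (ii), applied for each observation and each $\phi$, are Proposition 3 of \citet{mcnamara2024}. Part (iii) covers the other meaning of asymptotic unbiasedness. The likelihood may be unbounded or may vanish, and the kernels need not be reversible or mixing. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\caption{How each claim is obtained}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
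Claim & \citet{mcnamara2024} & Appendix~\ref{app:proof}\\
\midrule
$\E\hat C=C$ and $\E N=C\mu$ & quoted Feynman--Kac theorem & one chain of equalities\\
$\E[\hat Cf(\tilde z)]=C\mu$ & separate computation & the same chain\\
Consistency & strong law & strong law\\
Limit distribution of $\grad{c}$ & Slutsky's theorem & relabeling the runs\\
$\E\grad{c}\to\mu$ & not shown & the same relabeling\\
\bottomrule
\end{tabular}
\end{table}

Beyond basic facts about expectation and convergence, we use only Kolmogorov's strong law: averages of independent, identically distributed, integrable random vectors converge almost surely to their mean. Any proof must use or reprove this law. Indeed, for an integrable $X\ge0$, taking $L=1+X$ in \eqref{eq:toy} makes $f$ bounded and turns (i) into the strong law for $X$.

\section{RELATED WORK}
\label{sec:related}

The identity $\E N=C\mu$ is classical \citep{delmoral2004}. One family of proofs builds a martingale from functions defined backward in time \citep{naesseth2014,webber2019}. Another writes down the joint law of all particles and ancestor indices and isolates one lineage \citep{andrieu2010,naesseth2019}. The most elementary proofs condition on one stage at a time \citep{pitt2012}; \citet[Proposition 2]{yao2026} give a recent forward induction for a tempered sampler. Our induction belongs to this last family.

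The property we propagate is proper weighting \citep{liu2001}, and for $K=1$ it is the identity behind annealed importance sampling \citep{neal2001}. The closest earlier work is \citet{naesseth2015}. Their Section 3.2 shows that a resampled importance sample is properly weighted by the evidence estimate (see also \citealp{martino2018}), and their Theorem 6 obtains the analogue for SMC through an extended-space construction. \citet{stites2021} prove by induction that proper weighting survives compositions of sampling operations, including resampling. Step 1 of our proof is this idea, written out for LT-SMC, and we claim no novelty for it.

Consistency of independent, evidence-weighted samplers also predates SMC-Wake \citep{whiteley2016,dai2022}. It is an instance of the consistency of self-normalized importance sampling, whose bias \citet{deligiannidis2024} quantify under additional moment assumptions. The symmetry of self-normalized weights is a familiar device, but we do not know of an earlier application of it to $\grad{c}$.

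The shortest complete proof that we can assemble from this literature inserts a forward induction into Appendix D of \citet{mcnamara2024}. Compared with that proof, ours absorbs the computation for $\grad{b}$ into the induction and dispenses with Slutsky's theorem. It also reaches (iii) without the uniform integrability check that would be needed to pass from the limit distribution of $\grad{c}$ to the limit of its means. These are the simplifications we claim.

\section{DISCUSSION}

The guarantees for SMC-Wake rest on the invariance \eqref{eq:invariance}, the cancellation \eqref{eq:cancel}, and the independence of the runs. The proof also bears on the choice of estimator. It shows that $\E\grad{c}=\E\grad{a}$ for every $M$, so discarding the particles of all earlier runs adds no bias at all.

Like the original theorem, Proposition~\ref{prop:main} fixes $\phi$ and the temperature schedule, and it gives no rate. On the other hand, the proof of (i) and (ii) needs only $\E_{p(z\mid x)}\|f(z)\|<\infty$. Those parts therefore extend to Gaussian encoders, whose scores are polynomials of degree at most two in $z$, whenever the posterior has finite second moments.

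\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2010)]{andrieu2010}
C.~Andrieu, A.~Doucet, and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{Journal of the Royal Statistical Society, Series B}, 72, 2010.

\bibitem[Dai et~al.(2022)]{dai2022}
C.~Dai, J.~Heng, P.~E. Jacob, and N.~Whiteley. An invitation to sequential Monte Carlo samplers. \emph{Journal of the American Statistical Association}, 117, 2022. arXiv:2007.11936.

\bibitem[Del Moral(2004)]{delmoral2004}
P.~Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem[Deligiannidis et~al.(2024)]{deligiannidis2024}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch, and G.~Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

\bibitem[Lehmann and Casella(1998)]{lehmann1998}
E.~L. Lehmann and G.~Casella. \emph{Theory of Point Estimation}, second edition. Springer, 1998.

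\bibitem[Liu(2001)]{liu2001}
J.~S. Liu. \emph{Monte Carlo Strategies in Scientific Computing}. Springer, 2001.

\bibitem[Martino et~al.(2018)]{martino2018}
L.~Martino, V.~Elvira, and G.~Camps-Valls. Group importance sampling for particle filtering and MCMC. \emph{Digital Signal Processing}, 82, 2018. arXiv:1704.02771.

\bibitem[McNamara et~al.(2024)]{mcnamara2024}
D.~McNamara, J.~Loper, and J.~Regier. Sequential Monte Carlo for inclusive KL minimization in amortized variational inference. \emph{AISTATS}, 2024. arXiv:2403.10610.

\bibitem[Naesseth et~al.(2014)]{naesseth2014}
C.~A. Naesseth, F.~Lindsten, and T.~B. Sch\"on. Sequential Monte Carlo for graphical models. \emph{NeurIPS}, 2014. arXiv:1402.0330.

\bibitem[Naesseth et~al.(2015)]{naesseth2015}
C.~A. Naesseth, F.~Lindsten, and T.~B. Sch\"on. Nested sequential Monte Carlo methods. \emph{ICML}, 2015. arXiv:1502.02536.

\bibitem[Naesseth et~al.(2019)]{naesseth2019}
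C.~A. Naesseth, F.~Lindsten, and T.~B. Sch\"on. Elements of sequential Monte Carlo. \emph{Foundations and Trends in Machine Learning}, 12, 2019. arXiv:1903.04797.

\bibitem[Neal(2001)]{neal2001}
R.~M. Neal. Annealed importance sampling. \emph{Statistics and Computing}, 11, 2001.

\bibitem[Pitt et~al.(2012)]{pitt2012}
M.~K. Pitt, R.~S. Silva, P.~Giordani, and R.~Kohn. On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. \emph{Journal of Econometrics}, 171, 2012.

\bibitem[Stites et~al.(2021)]{stites2021}
S.~Stites, H.~Zimmermann, H.~Wu, E.~Sennesh, and J.-W. van de Meent. Learning proposals for probabilistic programs with inference combinators. \emph{UAI}, 2021. arXiv:2103.00668.

\bibitem[Webber(2019)]{webber2019}
R.~J. Webber. Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583, 2019.

\bibitem[Whiteley et~al.(2016)]{whiteley2016}
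N.~Whiteley, A.~Lee, and K.~Heine. On the role of interaction in sequential Monte Carlo algorithms. \emph{Bernoulli}, 22, 2016. arXiv:1309.2918.

\bibitem[Yao and Paulin(2026)]{yao2026}
Z.~Yao and D.~Paulin. Moment-preserving score-smoothed sequential tempering for asymptotically exact training-free conditional generation. arXiv:2612.08542, 2026.

\end{thebibliography}

\appendix

\section{PROOF OF THE ASYMPTOTIC GUARANTEES}
\label{app:proof}

We restate the proposition before proving it.

\begin{restated}
Fix $K\ge1$ and a temperature schedule, and let $f$ be bounded and measurable. As the number $M$ of independent LT-SMC runs tends to infinity, (i) $\grad{a}$ and $\grad{b}$ converge almost surely to $\mu$; (ii) $\grad{c}$ converges in distribution to a random vector with mean $\mu$; and (iii) the expectations of all three estimators converge to $\mu$.
\end{restated}

\begin{proof}
\textbf{Step 1: one particle.} Let $y_t=y_t^1$ for $t<T$, and let $y_T=\tilde z$. We claim that $\E[\hat C_t\,h(y_t)]=\tilde\gamma_t(h)$ for every measurable $h\ge0$. For $t=1$ this holds because $\hat C_1=1$ and $y_1$ is chosen uniformly from $K$ prior draws. If it holds for some $t<T$, then
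\begin{align*}
\E\big[\hat C_{t+1}\,h(y_{t+1})\big]
&=\E\Big[\hat C_{t+1}\sum_{i} w_{t+1}^i\,h(z_{t+1}^i)\Big] &&\text{(resampling)}\\
&=\E\big[\hat C_t\,(g_th)(z_{t+1}^1)\big] &&\text{(by \eqref{eq:cancel} and symmetry)}\\
&=\E\big[\hat C_t\,P_t(g_th)(y_t)\big] &&\text{(mutation)}\\
&=\tilde\gamma_{t+1}(h) &&\text{(the claim for $t$, then \eqref{eq:invariance}).}
\end{align*}
The symmetry is that the $K$ pairs $(\hat C_t,z_{t+1}^i)$ have the same law, since every $z_{t+1}^i$ is generated from stage $t$ by the same rule.

\textbf{Step 2: the strong law.} For $t+1=T$, both sides of the first line above equal $C\,\E_{p(z\mid x)}h(z)$. Take for $h$ the constant $1$ and the positive and negative parts of the coordinates of $f$. This shows that $\hat C$, $N$, and $\hat Cf(\tilde z)$ are integrable, with means $C$, $C\mu$, and $C\mu$. Their averages over the runs converge almost surely to these means, and $C>0$, which gives (i).

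\textbf{Step 3: relabeling.} Permuting the $M$ runs changes neither their joint law nor $\bar C_M$. Hence each ratio $N_{(m)}/\bar C_M$ with $m\le M$ has the law of $\grad{c}$. The first ratio converges almost surely to $N_{(1)}/C$, whose mean is $\mu$, which gives (ii).

Finally, let $B=\sup\|f\|$, so that $\|N_{(m)}\|\le B\hat C_{(m)}$. The ratios are bounded by $MB$ and their average is $\grad{a}$, so $\E\grad{c}=\E\grad{a}$. Since $\grad{a}$ and $\grad{b}$ are bounded by $B$, part (iii) follows from (i) by bounded convergence.
\end{proof}

\end{document}
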